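# On sparse backward kernels in the frozen phase: the second Brunet–Derrida correction for time-homogeneous models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-cost particle smoothers replace the dense backward kernel by a random matrix with a bounded number of non-zero entries per row. We determine what this does to multiplicative functionals when the horizon tends to infinity and the number $N$ of particles is fixed. The model is time-homogeneous, and its transition density, its potential and the factors of the functional are bounded above and below. When the relative entropy rate of the reweighting exceeds the entropy of the kernel, the growth rate estimated by PaRIS or by the one-step MCMC smoother is

$$v-\frac{c}{(\log N+3\log\log N)^2}+\mathcal O(\log^{-3}N).$$

The constants are explicit, and $v$ is strictly below the true rate. This follows from a general theorem on products of sparse random matrices. For bounded increments admitting a critical exponent, that theorem proves the velocity formula predicted by Brunet, Derrida, Mueller and Munier, both in the two-parent model of Brunet and Derrida and in its low-temperature polymer version. The same proof covers branching random walks with selection.

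## 1. Introduction

### 1.1. Background

A particle filter run up to time $T$ leaves a skeleton of $N$ points at each time. Forward filtering backward smoothing (FFBS; Godsill et al., 2004) gives a weight to each of the $N^{T+1}$ trajectories through that skeleton. Summing over them costs $\mathcal O(N^2)$ per step.

The PaRIS algorithm (Olsson and Westerborn, 2017) keeps only a few backward links per particle. Dau and Chopin (2023) described it, together with smoothers based on MCMC moves (Bunch and Godsill, 2013) or on couplings, as a product of sparse random matrices. Under strong mixing, they proved that a positive chance of having two parents is enough for stable smoothing of additive functionals.

The same matrices can be used for two other tasks. One is to integrate a *multiplicative* functional, for instance a likelihood ratio or an exponential tilt towards a rare event. The other is to *maximise* an additive functional over trajectories (Godsill et al., 2001). Both depend on exponentially unlikely trajectories, so their long-time behaviour is described by a Lyapunov exponent. This paper computes that exponent.

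### 1.2. State of the art

When the hidden states are independent, a two-parent smoother is essentially a model from statistical physics. Cook and Derrida (1990) studied products of large sparse random matrices and related their exponent to the free energy of a polymer on a tree (Derrida and Spohn, 1988). Brunet and Derrida (1997) used the zero-temperature version, where each of $N$ individuals follows the better of two random parents, to exhibit a finite-size correction of order $\log^{-2}N$.

Brunet, Derrida, Mueller and Munier (2006) then predicted the next term for this whole class of noisy fronts: $\log N$ should be replaced by $\log N+3\log\log N$. We know of three closely related groups of rigorous results.

First, Bérard and Gouéré (2010) established the $\log^{-2}N$ term for branching random walks in which the $N$ best particles are selected.

Second, Mueller, Mytnik and Quastel (2011) established that term for the stochastic FKPP equation. Their error has the order of the predicted second correction, so it does not identify the coefficient $3$.

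Third, Berestycki, Berestycki and Schweinsberg (2013) found the length $\log N+3\log\log N$ in branching Brownian motion with absorption. Maillard (2016) proved that it gives the right centring for branching Brownian motion with selection, over times of order $\log^3N$ and from suitable initial configurations.

The velocity requires taking $T\to\infty$ first. As far as we know, its second correction has not been proved in any of these fixed-size models. For sparse matrix products, we do not know of a proof of the first correction either.

### 1.3. Structure and contribution

Section 2 gives both corrections for the PaRIS and one-step MCMC smoothers, with remainder $\mathcal O(\log^{-3}N)$. For multiplicative functionals, the result concerns the *frozen phase*, where the reweighting carries more entropy than the kernel. We also show that, up to this remainder, no valid kernel with the same number of backward draws improves on PaRIS in that phase.

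Section 3 states the underlying theorem on sparse matrices and applies it to the classical front models with bounded increments. Section 4 concludes, and the proofs are in the Supplement.

Our smoothing results need a strongly mixing, **time-homogeneous** model. They do not cover potentials that vary with an observed data sequence. They also leave out the boundary of the frozen phase.

### 1.4. Related work

Svensson et al. (2018) reweight a particle genealogy to explore a likelihood surface. Brady et al. (2026) evaluate multiplicative functionals through dense matrix products. Sen and Thiery (2019) give sufficient conditions for the stability of filters with sparse interaction. Comets et al. (2013) study fronts on a fully connected graph.

Several ingredients of our proof have precedents.

- Sine functions in a moving strip go back to Kesten (1978). They are central in Berestycki et al. (2011, 2013), whose moment calculations guided ours.
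- Bounding a velocity through a union bound over starting times and particles is an idea of Bérard and Gouéré (2010), related to Pemantle (2009).
- Our parabolic test function is in the spirit of the self-similar analysis of Hamel et al. (2013).

Two devices give the extra precision. The upper bound uses a strip that each path drags along, so that an exceptional ascent gains only a constant. The lower bound tries a sequence of narrowing strips, so that a restart loses only a constant on average.

## 2. Long-time behaviour of sparse smoothers

### 2.1. Notations

Throughout,
$$L:=\log N+3\log\log N .$$
We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

Let $\Lambda$ be a smooth convex function. A number $\theta_*>0$ with $\theta_*\Lambda'(\theta_*)=\Lambda(\theta_*)$ is called a *critical exponent* of $\Lambda$. When one exists, we set
$$\Gamma_N(\Lambda):=\frac{\Lambda(\theta_*)}{\theta_*}-\frac{\pi^2\theta_*\Lambda''(\theta_*)}{2L^2}.\tag{1}$$

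### 2.2. Feynman–Kac model and backward kernels

Consider the law
$$\mathbb Q_T(dx_{0:T})\propto\mathbb M_0(dx_0)G(x_0)\prod_{t=1}^T m(x_{t-1},x_t)G(x_t)\,\mu(dx_t).$$

**Assumption 1.** The transition density $m$ and the potential $G$ do not depend on time. Both are bounded above and below by positive constants.

We run the bootstrap filter with multinomial resampling. It produces particles $X_t^n$, normalised weights $W_t^n$ and ancestors $A_t^n$. The FFBS kernel is the stochastic matrix
$$B_t^{\rm FFBS}(n,j)\propto W_{t-1}^j\,m(X_{t-1}^j,X_t^n).$$

Random stochastic matrices $B_t$ are called *valid* if, given all the particles, their rows are independent and $B_t$ has mean $B_t^{\rm FFBS}$. The kernels in the framework of Dau and Chopin (2023) have this property. The approximation $\mathbb Q_T^N$ gives mass $W_T^{i_T}\prod_tB_t(i_t,i_{t-1})$ to the trajectory with indices $i_{0:T}$.

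**Example 1 (PaRIS).** Each row is the empirical distribution of $\tilde N\ge2$ independent draws from the corresponding FFBS row. The number $\tilde N$ is fixed.

**Example 2 (one MCMC step).** Row $n$ is $(\delta_{A_t^n}+\delta_J)/2$. Here $J$ results from one Metropolis–Hastings step started at $A_t^n$, with independent proposal $W_{t-1}^{1:N}$ and target $B_t^{\rm FFBS}(n,\cdot)$.

### 2.3. Two growth rates

Let $\psi$ be bounded and measurable, and put $\varphi_T:=\sum_{t=1}^T\psi(x_{t-1},x_t)$. Define
$$\gamma_N:=\lim_{T\to\infty}\frac1T\log\mathbb Q_T^N(e^{\varphi_T}),\qquad\gamma_N^{\max}:=\lim_{T\to\infty}\frac1T\max\varphi_T,$$
where the maximum runs over the trajectories of positive mass. In both examples these limits exist almost surely and are deterministic (Supplement B.5).

Let $\eta$ be the limit of the filtering distributions. The limiting backward kernel and acceptance probability are
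$$\overleftarrow M(x,dx')\propto\eta(dx')\,m(x',x),\qquad\alpha(x',x):=\int\eta(dx'')\min\Big(1,\frac{m(x'',x)}{m(x',x)}\Big).$$
Set $c_\theta:=\tilde N^{1-\theta}$ in Example 1 and $c_\theta:=1+(2^{1-\theta}-1)\alpha$ in Example 2. Let $\Lambda(\theta)$ be the logarithm of the Perron eigenvalue of
$$\overleftarrow M(x,dx')\,e^{\theta\psi(x',x)}\,c_\theta(x',x).\tag{2}$$
Define $\Lambda^{\max}(\theta)$ in the same way, with $c_0$ in place of $c_\theta$.

Since $c_1=1$, the true growth rate $\lim T^{-1}\log\mathbb Q_T(e^{\varphi_T})$ is $\Lambda(1)$. Differentiation gives
$$\Lambda'(1)-\Lambda(1)=\mathsf K-\mathsf H .$$
Here $\mathsf K$ is the relative entropy rate of the reweighted law, proportional to $e^{\varphi_T}\mathbb Q_T$, with respect to $\mathbb Q_T$. The kernel entropy $\mathsf H$ is $\log\tilde N$ in Example 1. In Example 2 it is $\log2$ times the long-run mean of $\alpha$ under the reweighted law.

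### 2.4. Freezing and finite-size corrections

**Theorem 2.1.** *Suppose that Assumption 1 holds, that $\psi$ is bounded, and that the kernel is that of Example 1 or 2.*

*(a) If $\Lambda'(1)>\Lambda(1)$, then $\Lambda$ has a critical exponent $\theta_*\in(0,1)$, with $\Lambda''(\theta_*)>0$ and $\Lambda(\theta_*)/\theta_*<\Lambda(1)$. Moreover*
$$\gamma_N=\Gamma_N(\Lambda)+\mathcal O(\log^{-3}N).$$

*(b) If $\Lambda^{\max}$ has a critical exponent, then*
$$\gamma_N^{\max}=\Gamma_N(\Lambda^{\max})+\mathcal O(\log^{-3}N).$$

The next statement shows that sparsity is the cause of the gap in (a). Its first part covers MCMC kernels with several steps, as well as the coupling kernel of Dau and Chopin.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\psi$ is bounded. Let $\Lambda$ be the function associated with PaRIS and $\tilde N$ draws.*

*(a) Assume $\Lambda'(1)>\Lambda(1)$. Every valid kernel whose rows are averages of $\tilde N$ point masses, however dependent, satisfies*
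$$\limsup_{T\to\infty}T^{-1}\,\mathbb E\log\mathbb Q_T^N(e^{\varphi_T})\le\Gamma_N(\Lambda)+\mathcal O(\log^{-3}N).$$

*(b) The FFBS kernel satisfies*
$$\limsup_{T\to\infty}\big|T^{-1}\,\mathbb E\log\mathbb Q_T^N(e^{\varphi_T})-\Lambda(1)\big|=\mathcal O(N^{-1/4}).$$

**Example 3.** Take independent states and $G=1$, and let $\varphi_T$ count the visits to a set of probability $1/4$. With two backward draws, $\Lambda^{\max}(\theta)=\log\{(3+e^\theta)/2\}$ and $\theta_*\approx2.553$. The best trajectory visits the set a fraction $v-c/L^2+\mathcal O(\log^{-3}N)$ of the time, where $v\approx0.811$ and $c\approx1.93$. With FFBS the fraction is $1-(3/4)^N$.

## 3. Products of sparse random matrices

### 3.1. A general theorem

Let $R_1,\dots,R_T$ be non-negative random $N\times N$ matrices. Let $\mathcal E$ be a $\sigma$-algebra, and let $x_k^i\in\mathcal X$, for $0\le k\le T$ and $1\le i\le N$, be $\mathcal E$-measurable *types*. In Section 2 the types are the particles, read backwards in time. Put
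$$Z_T:=\sum_{i_{0:T}}\prod_{k=1}^TR_k(i_{k-1},i_k),\qquad Z_T^{\max}:=\max_{i_{0:T}}\prod_{k=1}^TR_k(i_{k-1},i_k).$$
The constants and the limiting kernel in the following assumptions depend on neither $N$ nor $T$.

**Assumption 2.** Given $\mathcal E$, all rows are independent. For some constant $K$:

- each row has between $1$ and $K$ non-zero entries, all in $[1/K,K]$;
- $\mathbb P(R_k(i,j)>0\mid\mathcal E)\le K/N$;
- given $\mathcal E$, each row has two or more non-zero entries with probability at least $1/K$.

The last item is the counterpart of the support condition of Dau and Chopin.

**Assumption 3.** There are a kernel $\mathcal K(x,dx',dz)$ from $\mathcal X$ to $\mathcal X\times[-\log K,\log K]$ and a probability $\nu$ such that
$$K^{-1}\nu\le\mathcal K(x,\cdot,\mathbb R)\le K\nu\quad\text{for all }x.$$
For each bounded measurable $h$ there is a constant $C_h$ such that, for each $k$, with probability at least $1-C_h/N$,
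$$\max_i\Big|\mathbb E\Big[\sum_{j:R_k(i,j)>0}h\big(x_{k-1}^i,x_k^j,\log R_k(i,j)\big)\Bigm|\mathcal E\Big]-\mathcal Kh(x_{k-1}^i)\Big|\le N^{-1/4}.$$
Here $\mathcal Kh(x):=\int h(x,x',z)\,\mathcal K(x,dx',dz)$.

Let $\Lambda(\theta)$ now be the logarithm of the Perron eigenvalue of $\int_z e^{\theta z}\mathcal K(x,dx',dz)$.

**Theorem 3.1.** *Under Assumptions 2 and 3, suppose that $\Lambda$ has a critical exponent $\theta_*$ with $\Lambda''(\theta_*)>0$. There are $C$ and $N_0$ such that, for $N\ge N_0$ and $T\ge\log^{10}N$,*
$$\big|T^{-1}\,\mathbb E\log Z_T^{\max}-\Gamma_N(\Lambda)\big|\le C\log^{-3}N.$$
*If $\theta_*<1$, the same bound holds for $Z_T$.*

The condition $\Lambda''(\theta_*)>0$ is automatic when $\Lambda(0)>0$ (Supplement A.1).

### 3.2. Intuition

After rescaling, a path confined to a strip of width $\ell$ loses speed $\pi^2\sigma^2/(2\ell^2)$, where $\sigma^2=\theta_*^2\Lambda''(\theta_*)$. Widening the strip by one unit therefore gains order $\ell^{-3}$.

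A particle at the top of the strip produces a population of order $e^\ell/\ell^3$. A layer of $N$ nodes can hold this population if $e^\ell\lesssim N\ell^3$, which suggests the lower bound.

Conversely, ascents from the bottom of the strip to its top start at rate at most of order $Ne^{-\ell}$, and each gains a constant. This gain is of order $\ell^{-3}$ once $e^\ell\gtrsim N\ell^3$. The two conditions meet at $\ell=L$.

### 3.3. Front propagation models

Let $\zeta$ be a bounded random variable, let $\tilde N\ge2$, and put $\Lambda(\theta):=\log(\tilde N\,\mathbb Ee^{\theta\zeta})$. Below, the parents $J$ are uniform on $\{1,\dots,N\}$, the increments are copies of $\zeta$, and all these variables are independent.

**Corollary 1.** *Suppose that $\Lambda$ has a critical exponent $\theta_*$. Each of the following equals $\Gamma_N(\Lambda)+\mathcal O(\log^{-3}N)$.*

*(i) The velocity of the Brunet–Derrida model*
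$$y_i(t+1)=\max_{s\le\tilde N}\{y_{J_{t,i,s}}(t)+\zeta_{t,i,s}\}.$$

*(ii) For each fixed $\beta>\theta_*$, $\beta^{-1}$ times the top Lyapunov exponent of the Cook–Derrida recursion*
$$z_i(t+1)=\sum_{s\le\tilde N}e^{\beta\zeta_{t,i,s}}\,z_{J_{t,i,s}}(t).$$

*(iii) The velocity of the branching random walk in which each particle has $\tilde N$ children, displaced by independent copies of $\zeta$, and the $N$ highest children survive.*

With $v(\theta):=\Lambda(\theta)/\theta$, expanding (1) gives the form predicted by Brunet et al. (2006):
$$v(\theta_*)-\frac{\pi^2\theta_*^2v''(\theta_*)}{2\log^2N}+\frac{3\pi^2\theta_*^2v''(\theta_*)\log\log N}{\log^3N}+\mathcal O(\log^{-3}N).$$

## 4. Conclusion

### 4.1. Practical recommendations

In the setting of Theorem 2.1(a), adding particles does not remove the error in the growth rate. Extra effort should go into the number of backward draws.

Comparing runs with $N$ and $2N$ particles is also an unreliable diagnostic there. The two long-run estimates differ by only $\mathcal O(\log^{-3}N)$, while both stay a fixed distance from the truth.

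### 4.2. Further directions

The main open case is that of time-varying observations. They add a common random drift to all paths, and we expect this to change the constants in (1). We have also not treated the sum at $\theta_*=1$, unbounded increments, or the fluctuations of $\log Z_T$.

## Supplement A. Additional notations

### A.1. The twisted kernel

We use the standard Perron–Frobenius facts for kernels bounded above and below by multiples of one probability (Iscoe et al., 1985; Hennion and Hervé, 2001).

- The function $\Lambda$ is analytic and convex.
- The eigenfunction $\rho_\theta$ is bounded above and below.
- The Markov kernel $e^{\theta z-\Lambda(\theta)}\{\rho_\theta(x')/\rho_\theta(x)\}\mathcal K(x,dx',dz)$ is uniformly ergodic. Under it, $z$ has stationary mean $\Lambda'(\theta)$ and asymptotic variance $\Lambda''(\theta)$.

Let $P$ be this Markov kernel at $\theta=\theta_*$, and put $\sigma^2:=\theta_*^2\Lambda''(\theta_*)$. The variable $\theta_*z-\Lambda(\theta_*)$ has stationary mean zero. Solving two Poisson equations gives bounded functions $\chi_0$ and $\chi$ such that
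$$\xi(x,x',z):=\theta_*z-\Lambda(\theta_*)+\chi_0(x')-\chi_0(x)$$
satisfies
$$P\xi=0,\qquad P\big[\xi^2/2+\chi(x')\big](x)=\chi(x)+\sigma^2/2.$$
With $\rho:=\rho_{\theta_*}e^{-\chi_0}\asymp1$, we have $P=e^\xi\{\rho(x')/\rho(x)\}\mathcal K$. Put $\Delta:=1+\sup|\xi|$.

If $\sigma=0$, then $\xi$ vanishes $\nu\otimes\mathcal K$-almost everywhere. It follows that $\Lambda(\theta)=\Lambda(0)+\theta\Lambda(\theta_*)/\theta_*$, and taking $\theta=\theta_*$ gives $\Lambda(0)=0$. Thus $\Lambda(0)>0$ implies $\sigma>0$.

### A.2. Edges and good layers

The *nodes* are the pairs $(k,i)$, written $i$ for short. We write $\rho_i$ and $\chi_i$ for the values of $\rho$ and $\chi$ at the type of $i$.

An *edge* joins $(k-1,i)$ to $(k,j)$ when $R_k(i,j)>0$. Its increment is $\xi_{ij}:=\xi(x_{k-1}^i,x_k^j,\log R_k(i,j))$. The sum $S$ of the increments along a path of length $n$ satisfies
$$S=\theta_*\log\prod R-n\Lambda(\theta_*)+\mathcal O(1).\tag{3}$$

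For a node $i$, define the following mean over the edges leaving $i$:
$$\mathcal P_i[h]:=\mathbb E\Big[\sum_{j}e^{\xi_{ij}}\frac{\rho_j}{\rho_i}\,h(\xi_{ij},j)\Bigm|\mathcal E\Big].$$
Put $\delta:=N^{-1/4}$. A layer is *good* if each of its nodes satisfies
$$|\mathcal P_i[1]-1|\le\delta,\qquad|\mathcal P_i[\xi]|\le\delta,\qquad\big|\mathcal P_i[\xi^2/2+\chi_j]-\chi_i-\sigma^2/2\big|\le\delta.\tag{4}$$
By Assumption 3, each layer is good with probability at least $1-C/N$.

## Supplement B. Proofs

In B.1–B.3 we condition on $\mathcal E$ and work in a block of $T_0:=\lceil L^7\rceil$ consecutive good layers. Throughout, $N$ is large. The constants $c,C>0$ do not depend on $N$, on the block, or on the strip width $\ell\in[L/2,L]$.

### B.1. Estimates in a strip

Given a drift $\lambda\in[0,1]$, an edge moves a *height* $w$ to $w+\xi+\lambda$. For a function of height and node, put
$$\mathcal Pf(w,i):=\mathcal P_i[f(w+\xi+\lambda,j)],\qquad\mathcal Qf:=e^\lambda\,\mathcal P(f\,\mathbb 1_{[0,\ell]}).$$
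For $f\in C^3(\mathbb R)$, define $\hat f(w,i):=f(w)+\chi_if''(w)$. Taylor's formula and (4) give
$$\mathcal P\hat f-\hat f=\frac{\sigma^2}2f''+\mathcal O\Big(\sup_{|s|\le\Delta}|f'''(w+s)|+(\lambda+\delta)(|f'|+|f''|)+\delta|f|\Big).\tag{5}$$
All estimates in this subsection follow from (5).

Set $d(w):=1+\min(w,\ell-w)$. For a constant $a$, set
$$f_\pm(w):=\ell\sin\frac{\pi(w\pm a)}{\ell\pm2a}\mp a,\qquad\lambda_\ell:=\frac{\pi^2\sigma^2}{2(\ell+2a)^2},\qquad\lambda_\ell^-:=\frac{\pi^2\sigma^2}{2(\ell-2a)^2}.$$

**Lemma B.1.** *Fix $\kappa\in(0,1/2]$. There is $a\ge6$ such that the following hold for all $\lambda\in[0,\lambda_\ell]$.*

*(i) On $[-\Delta,\ell+\Delta]$, we have $\hat f_+\ge a$ and $|\partial_w\log\hat f_+|\le\kappa$. On $[0,\ell]$, we have $\hat f_+\asymp d$ and $\mathcal P\hat f_+\le e^{-\lambda_\ell}\hat f_+$.*

*(ii) On $[-\Delta,0]\cup[\ell,\ell+\Delta]$, we have $\hat f_-\le0$. On $[0,\ell]$, we have $\hat f_-\le Cd$ and $\mathcal P\hat f_-\ge(1-\lambda_\ell^-)\hat f_-$. Also $\hat f_-\ge1$ at height $\ell-a$.*

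*Proof.* Both functions $f_\pm$ are symmetric about $\ell/2$. On bounded sets they converge to $\pi(w\pm a)\mp a$. Moreover $\hat f_\pm-f_\pm=\mathcal O(1/\ell)$, $|\partial_w\hat f_\pm|\le4$, and $f_+$ is concave on $[-a,\ell+a]$. The claims not involving $\mathcal P$ follow once $a\ge\max(3\Delta,4/\kappa)$.

We have the identities
$$\tfrac{\sigma^2}2f_+''=-\lambda_\ell(f_++a),\qquad\tfrac{\sigma^2}2f_-''=-\lambda_\ell^-(f_--a).$$
Hence (5) gives
$$\mathcal P\hat f_+=(1-\lambda_\ell)\hat f_+-a\lambda_\ell+\mathcal O(\ell^{-2}),\qquad\mathcal P\hat f_-=(1-\lambda_\ell^-)\hat f_-+a\lambda_\ell^-+\mathcal O(\ell^{-2}).$$
For $N$ large in terms of $a$, the implied constants do not depend on $a$. A large $a$ therefore absorbs the errors. ∎

We fix $\kappa:=\min(1/2,\,1/\theta_*-1)$ if $\theta_*<1$, and $\kappa:=1/2$ otherwise. This also fixes $a$.

**Lemma B.2.** *For $\lambda\in[0,\lambda_\ell]$ and all $k\ge0$, we have on $[0,\ell]$*
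$$\mathcal Q^kd\le Ce^{-(\lambda_\ell-\lambda)k}\,d.\tag{6}$$
*Now let $\lambda=\lambda_\ell$. There is a constant $\varepsilon\in(0,1/2]$ such that, with $g(w):=e^{-\varepsilon(\ell-w)}$ and $e_0(w):=e^{-w/3}$,*
$$\sum_k\mathcal Q^kg\le Cd,\tag{7}$$
$$\mathcal Q^kd\,(\ell-a,i)\ge c\,e^{-Ck/\ell^3},\tag{8}$$
$$\mathcal Q^ke_0(w,i)\le C(1+\ell-w)^4\,\ell^{-3}.\tag{9}$$

*Proof.* Inequality (6) follows by iterating Lemma B.1(i).

*Proof of (7).* For small $\varepsilon$, (5) gives $\mathcal P\hat g\ge\hat g+\sigma^2\varepsilon^2g/4$. Also $0\le\hat g\le6\le\hat f_+$ on $[-\Delta,\ell+\Delta]$. Hence $h:=\hat f_+-\hat g$ is non-negative there and satisfies $\mathcal Qh\le h-cg$. Iterating this inequality gives (7).

*Proof of (8).* By Lemma B.1(ii), the positive part $h$ of $\hat f_-$ satisfies $\mathcal Qh\ge e^{\lambda_\ell}(1-\lambda_\ell^-)h\ge e^{-C/\ell^3}h$. We conclude using $h\le Cd$ and $h(\ell-a,i)\ge1$.

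*Proof of (9).* Put
$$y:=\frac{w+\Delta}{\sigma\sqrt\tau},\qquad g_1(y):=ye^{-y^2/2},\qquad g_2(y):=(1+y^2)^{-2}.$$
For a large constant $b$, define
$$H_\tau(w):=(\tau^{-1}-\tau^{-5/4})\,g_1(y)+b\,\tau^{-3/2}g_2(y).$$
Direct differentiation gives
$$\Big(\partial_\tau-\frac{\sigma^2}2\partial_w^2\Big)H=\frac14\tau^{-9/4}g_1+b\,\tau^{-5/2}g_2\Big[\frac12-\frac{12y^2}{(1+y^2)^2}\Big].$$
For $y\ge0$ outside $[1/7,7]$, the bracket is at least $1/4$. On $[1/7,7]$, the first term dominates when $\tau$ is large. The whole expression is therefore at least $(b/4)\tau^{-5/2}g_2$ for $y\ge0$ and $\tau\ge\tau_0(b)$.

Take $\tau_0\ge b^2$. For $s\le2$ and $n\le3$ we then have
$$|\partial_\tau^s\partial_w^nH|\le C\tau^{-1-s-n/2}g_2,$$
with $C$ independent of $b$. Enlarging $\tau_0$ ensures $H/2\le\hat H\le2H$ for $w\ge-\Delta$.

For $\tau_0\le\tau\le2\ell^2$, we have $\lambda\le C/\tau$ and $\delta\le\tau^{-3/2}$. Thus (5) yields
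$$\mathcal P\hat H_\tau-\hat H_{\tau+1}\le(C-b/4)\,\tau^{-5/2}g_2,$$
which is non-positive for large $b$. Since $e_0\le C\hat H_{\tau_0}$ on $[0,\ell]$, we obtain $\mathcal Q^ke_0\le CH_{\tau_0+k}$ for $k\le k_1:=\lfloor\ell^2\rfloor$. In particular
$$\mathcal Q^ke_0\le\frac C{1+w^2}\quad(k\le k_1),\qquad\mathcal Q^{k_1}e_0\le\frac{C(1+w)}{\ell^3}.\tag{10}$$

We claim that $\mathcal Q^ke_0\le C\ell^{-3}\hat f_+$ for $k\le k_1$ and $w\ge\ell/2-\Delta$. This is clear for $k=0$. On $[\ell/2-\Delta,\ell/2]$ it follows from (10), because $\hat f_+\asymp\ell$ there. Above $\ell/2$ it propagates from $k$ to $k+1$ with the same constant, because $\mathcal Q\hat f_+\le\hat f_+$.

The claim and (10) give $\mathcal Q^{k_1}e_0\le C\ell^{-3}d$ on the whole strip. By (6), this bound persists for all $k\ge k_1$. So (9) holds for $w\ge\ell/2$ and every $k$. For $w<\ell/2$, it follows from $\mathcal Q^ke_0\le\mathcal Q^kd\le C\ell$. ∎

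### B.2. Upper bound

**Proposition 2.** *The paths crossing the block satisfy*
$$\mathbb E\max S\le-\lambda_LT_0+CT_0L^{-3}.$$
*If $\theta_*<1$, the same bound holds for $\mathbb E\big[\theta_*\log\sum e^{S/\theta_*}\big]$.*

*Proof.* Take $\ell=L$ and $\lambda=\lambda_L$. Give any path starting in layer $s$ the initial height $0$. At each edge, add $\xi+\lambda$ to the height and project the result onto $[0,L]$.

Let $U^+$ be the total amount removed at the top and $U^-$ the total amount added at the bottom. After $k$ edges,
$$\tilde S:=S+\lambda k=w+U^+-U^-.\tag{11}$$
Summing over all paths of length $k$ from layer $s$, with final node $j$, define
$$\mathcal M_k^s:=\sum\rho_j\,e^{\tilde S-\kappa(U^++U^-)}\,\hat f_+(w,j).$$

If $\bar w$ is the projection of $w$, the bound on $\partial_w\log\hat f_+$ gives $e^{-\kappa|w-\bar w|}\hat f_+(\bar w,j)\le\hat f_+(w,j)$. Together with $e^\lambda\mathcal P\hat f_+\le\hat f_+$, this makes $(\mathcal M_k^s)_k$ a non-negative supermartingale. Its initial value is at most $CN$.

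Let $V_s$ be the largest value of $U^+$ among paths from layer $s$ that have $U^-=0$. Suppose that $V_s>x\ge0$. Stop a maximising path at its last increase of $U^+$, where its height is $L$. By (11), its term in $\mathcal M^s$ is at least $ce^{L+x/2}$. The maximal inequality gives $\mathbb P(V_s>x)\le CNe^{-L-x/2}$, and hence
$$\mathbb EV_s\le CNe^{-L}\le CL^{-3}.\tag{12}$$

Now cut a path crossing the block at the times when its height is $0$. Each piece starts afresh from height $0$, and $U^-$ can increase only at its last step. The piece starting at time $s$ therefore adds at most $V_s$ to $U^+$. Consequently every path satisfies
$$U^+\le V:=\sum_{s<T_0}V_s .$$
By (11), $\tilde S\le L+V$, and (12) proves the first claim.

For the second claim, put $\beta:=1/\theta_*$. Since $\kappa\le\min(1,\beta-1)$, (11) gives
$$\beta\tilde S\le\tilde S-\kappa(U^++U^-)+\beta(L+V).$$
Thus $\sum e^{\beta\tilde S}\le Ce^{\beta(L+V)}\mathcal M_{T_0}^0$. Jensen's inequality gives $\mathbb E\log\mathcal M_{T_0}^0\le\log(CN)$, and (12) completes the proof. ∎

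*Remark.* This proof allows parallel edges and dependence within a layer. It uses only three properties:

- each layer has at most $N$ nodes;
- the increments are bounded;
- given the earlier layers, the mean of $\sum e^\xi(\rho_j/\rho_i)h$ over the edges leaving $i$ is at most $\mathcal P_i[h]$, for every $h\ge0$.

### B.3. Lower bound

Put $n:=\lceil L^3\rceil$ and $r_*:=\lceil5\log L\rceil$. Fix a node, and let $S_k^*$ be the largest value of $S$ among paths of length $k$ leaving it.

**Lemma B.3.** *Suppose that at least $(r_*+2)n$ layers of the block follow the node. There is a constant $C_0$ such that, for each integer $1\le r\le r_*$,*
$$\mathbb P\big(\exists k\in[rn,(r+2)n]:\ S_k^*\ge-\lambda_Lk-C_0r^2\big)\ge1-Ce^{-r}.$$

*Proof.* Let $q$ be a large constant, chosen in Step 5. Set
$$D:=qr,\qquad p:=\lceil e^D\rceil,\qquad\ell:=L-2D,\qquad\lambda:=\lambda_\ell.$$
For large $N$ we have $\ell-D\ge L/2$, and $p$ is at most a power of $L$. The constants in Steps 1–4 do not depend on $q$.

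*Step 1: finding $p$ starting nodes.* Explore the graph for $k_0:=\lceil4K\log p\rceil$ steps, keeping at most $p$ nodes in each layer. Two independent rows have on average at most $K^2/N$ non-zero columns in common. So the probability that two explored edges ever meet is at most $Ck_0p^2/N$.

Outside that event, the number of nodes kept dominates $\min(p,Y_k)$, where $Y$ is a Galton–Watson process with $1+\mathrm{Bernoulli}(1/K)$ children. The inequality $1/(1+x)\le1-x/2$ on $[0,1]$ gives
$$\mathbb E[1/Y_{k_0}]\le\Big(1-\frac1{2K}\Big)^{k_0}\le p^{-2}.$$
With probability at least $1-2/p$, we therefore reach $p$ distinct nodes, each by a path with $S\ge-\Delta k_0$. We condition on these nodes.

*Step 2: a branching process.* Place one particle of height $\ell-a$ at each of the $p$ nodes. A particle at node $i$ draws an independent copy of row $i$ and has one child along each edge. Children with heights outside $[0,\ell]$ are deleted.

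Call the initial particles *retained*. Among the children of retained particles that land on a given node, retain the highest, breaking ties by a fixed rule.

Retained particles occupy distinct nodes, and their status is known before their rows are drawn. We may thus use the actual rows of the graph for them, and fresh copies for all other particles. Every retained particle then corresponds to a path of the graph.

*Step 3: moments.* Summing over all particles $u$ of generation $k$, write
$$\langle f\rangle_k:=\sum_{|u|=k}\rho_u\,e^{w_u}f(w_u,i_u).$$
Then $\mathbb E\langle f\rangle_k=\langle\mathcal Q^kf\rangle_0$. Decompose $\langle f\rangle_k$ into martingale increments, one per generation. Families are conditionally independent and have at most $K$ members, so
$$\mathrm{Var}\,\langle f\rangle_k\le K\sum_{s=1}^k\mathbb E\sum_{|u|=s}\big(\rho_ue^{w_u}\,\mathcal Q^{k-s}f(w_u,i_u)\big)^2.$$

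Suppose that $0\le\mathcal Q^sf\le\gamma(1+\ell-w)^4$ for all $s$. Since $e^w(1+\ell-w)^8\le Ce^\ell g(w)$, inequality (7) gives
$$\mathbb E\langle f\rangle_k\le C\gamma pe^\ell,\qquad\mathrm{Var}\,\langle f\rangle_k\le C\gamma^2e^\ell\sum_s\mathbb E\langle g\rangle_s\le C\gamma^2pe^{2\ell}.$$

Put $\Sigma:=\langle d\rangle_{(r+1)n}$. Using (8), (6) and (9) in turn, we obtain
$$\mathbb E\Sigma\ge c\,pe^{\ell-C_1r},\qquad\mathrm{Var}\,\Sigma\le Cpe^{2\ell},\qquad\mathbb E\big[\langle e_0\rangle_s^2\big]\le Cp^2e^{2\ell}L^{-6}\quad\text{for all }s.\tag{13}$$

*Step 4: two small contributions.* Let $\Sigma^{\rm low}$ be the part of $\Sigma$ due to lineages that stay in $[0,\ell-D]$ from generation $rn$ to generation $(r+1)n$.

On that interval, the functions $d$ for the widths $\ell$ and $\ell-D$ differ by a factor of at most $1+D$. Also $(\lambda_{\ell-D}-\lambda_\ell)n\ge cD$. Apply (6) with width $\ell$ up to generation $rn$, and with width $\ell-D$ afterwards. This gives
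$$\mathbb E\Sigma^{\rm low}\le C(1+D)e^{-cD}\,pe^\ell.\tag{14}$$

Let $\Sigma^{\rm lost}$ be the part of $\Sigma$ due to particles that are not retained. Each such lineage has a first non-retained particle $u$. This particle shares its node with a particle $v$ that has another parent and satisfies $w_v\ge w_u$. By (6), the conditional mean contribution of the descendants of $u$ is at most
$$Ce^{w_u}(1+w_u)\le Ce^{2w_u/3}\,e^{2w_v/3}.$$

Replacing the two heights by those of the parents changes only the constant. Two given parents have children on at most $K^2/N$ common nodes on average. By (13),
$$\mathbb E\Sigma^{\rm lost}\le\frac CN\sum_{s<(r+1)n}\mathbb E\big[\langle e_0\rangle_s^2\big]\le\frac{Crp^2e^{2\ell}}{NL^3}\le Cre^\ell.\tag{15}$$
The last inequality uses $p^2e^\ell\le4e^L=4N\log^3N$.

*Step 5: conclusion.* Consider the event
$$\Sigma\ge\tfrac12\mathbb E\Sigma,\qquad\Sigma^{\rm low}<\tfrac14\mathbb E\Sigma,\qquad\Sigma^{\rm lost}<\tfrac14\mathbb E\Sigma.$$
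By (13)–(15) and the inequalities of Chebyshev and Markov, it fails with probability at most
$$C\big\{e^{(2C_1-q)r}+(1+qr)e^{(C_1-cq)r}+re^{(C_1-q)r}\big\}.$$
For a large fixed $q$, this bound and the term $2/p$ from Step 1 are both at most $Ce^{-r}$.

On the event, some retained lineage exceeds height $\ell-D$ at a generation $s\in[rn,(r+1)n]$. Put $k:=k_0+s$, which lies in $[rn,(r+2)n]$. Then
$$S_k^*\ge-\Delta k_0-D-\lambda_\ell k.$$
Since $k_0+D\le Cr$ and $\lambda_\ell-\lambda_L\le Cr/L^3$, the right-hand side is at least $-\lambda_Lk-C_0r^2$. ∎

**Proposition 3.** *From any node in the first layer of the block,*
$$\mathbb ES_{T_0}^*\ge-\lambda_LT_0-CT_0L^{-3}.$$

*Proof.* Let $\tau'$ be the first $k\ge n$ such that $S_k^*+\lambda_Lk\ge-C_0(k/n)^2$. Put $\tau:=\min\{\tau',(r_*+2)n\}$. Lemma B.3 gives $\mathbb P(\tau'>(r+2)n)\le Ce^{-r}$ for $r\le r_*$. Hence
$$\mathbb E\big(S_\tau^*+\lambda_L\tau\big)^-\le C_0\,\mathbb E(\tau/n)^2+Ce^{-r_*}\Delta(r_*+2)n\le C.$$

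The variable $\tau$ is a stopping time. We may therefore restart from the endpoint of a maximising path, and repeat while at least $(r_*+2)n$ layers remain. There are at most $T_0/n$ rounds.

Any path through the remaining layers costs at most $\Delta(r_*+2)n$, which is at most $CT_0L^{-3}$. Adding the contributions proves the claim. ∎

### B.4. Proof of Theorem 3.1 (general theorem)

Cut the horizon into blocks of length $T_0$, with a shorter remainder. A block contains a layer that is not good with probability at most $CT_0/N$. In any block, the logarithms of all path weights, and of their sum, are $\mathcal O(T_0)$. Bad blocks and the remainder therefore contribute $\mathcal O(T_0/N+T_0/T)=\mathcal O(L^{-3})$ per time step.

Both $Z_T$ and $Z_T^{\max}$ are submultiplicative over blocks, so Proposition 2 bounds them from above.

For the lower bound, follow a best path across each block, starting from the endpoint of the previous one. Given $\mathcal E$, that endpoint is independent of the rows of the new block. Proposition 3 thus bounds $Z_T^{\max}$ from below, and $Z_T\ge Z_T^{\max}$.

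Finally, $\lambda_L=\pi^2\theta_*^2\Lambda''(\theta_*)/(2L^2)+\mathcal O(L^{-3})$. Identity (3) converts the two bounds into the statement. ∎

### B.5. Proofs of Theorem 2.1 and Proposition 1 (smoothers)

Let $\mathcal E$ be generated by the particles. Consider, in reverse time order, the matrices
$$B_t(n,j)\,e^{\psi(X_{t-1}^j,X_t^n)}.$$
For part (b) of the theorem, replace $B_t(n,j)$ by $\mathbb 1\{B_t(n,j)>0\}$. Since $W_T^n\asymp1/N$, we have $\mathbb Q_T^N(e^{\varphi_T})\asymp Z_T/N$ in the first case. In the second case, $\max\varphi_T=\log Z_T^{\max}$.

*Existence of the limits.* For fixed $N$, the particle clouds form a Markov chain satisfying Doeblin's condition. This chain can be coupled with its stationary version so that the two, and their backward matrices, eventually agree.

Changing or removing finitely many initial matrices changes $\log Z_T$ and $\log Z_T^{\max}$ by amounts bounded in $T$. Kingman's subadditive ergodic theorem therefore gives deterministic limits, almost surely and in $L^1$. For the same reason, we may discard the times $t\le N$.

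*Assumption 2.* All FFBS entries are of order $1/N$, and each backward draw has the FFBS row as its marginal law. In Example 2, a move to another index is accepted with probability at least $(\inf m/\sup m)(1-C/N)$. The assumption follows in both examples for large $N$.

*Assumption 3.* For part (a), take respectively
$$\mathcal K=\tilde N\,\overleftarrow M(x,dx')\,\delta_{\psi-\log\tilde N}(dz),\qquad\mathcal K=\overleftarrow M(x,dx')\big\{2\alpha\,\delta_{\psi-\log2}+(1-\alpha)\,\delta_\psi\big\}(dz).$$
For part (b), remove the shifts $-\log\tilde N$ and $-\log2$. These kernels are comparable to $\eta$, and they give the functions $\Lambda$ and $\Lambda^{\max}$ of Section 2.3.

Let $\eta^N:=\sum_jW_{t-1}^j\delta_{X_{t-1}^j}$. Under Assumption 1, the filter converges geometrically to $\eta$ in total variation. Its particle approximation has error $\mathcal O(N^{-1/2})$ in every moment, uniformly in time (Del Moral, 2004, Chapters 4 and 7). For $t>N$ and bounded $f$, this gives
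$$\|\eta^N(f)-\eta(f)\|_8\le C\|f\|_\infty N^{-1/2}.\tag{16}$$

Fix a bounded $h$ and a point $x$. Put $m_x:=m(\cdot,x)$ and $h_s(x'):=h(x,x',\psi(x',x)-\log s)$, omitting the shift in part (b). Up to $\mathcal O(1/N)$, the conditional mean in Assumption 3 is the value at $x=X_t^n$ of the following expression. In Example 1 it is
$$\tilde N\,\frac{\eta^N(m_xh_{\tilde N})}{\eta^N(m_x)}.$$
In Example 2 it is
$$\frac1{\eta^N(m_x)}\Big[\eta^N(m_xh_1)+\int_0^{\sup m}\eta^N(\mathbb 1_{m_x>u})\;\eta^N\big((2h_2-h_1)\mathbb 1_{m_x>u}\big)\,du\Big].$$
The second formula uses the reversibility of the MCMC step and the identity $\min(s,s')=\int_0^\infty\mathbb 1_{s>u}\mathbb 1_{s'>u}\,du$.

Replacing $\eta^N$ by $\eta$ gives $\mathcal Kh(x)$. By (16) and Minkowski's inequality, the difference has eighth moment $\mathcal O(N^{-4})$, uniformly in $x$.

Given the earlier particles, $X_t^n$ has a bounded density with respect to the finite measure $\mu$. The moment bound thus also holds at $x=X_t^n$. Markov's inequality and a union bound over $n$ give Assumption 3.

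*End of the proof of Theorem 2.1.* In all cases $\mathcal K1\ge1+c$. Hence $\Lambda(0)>0$, and $\Lambda''(\theta_*)>0$ at any critical exponent. The same holds for $\Lambda^{\max}$.

The function $\theta\Lambda'(\theta)-\Lambda(\theta)$ is non-decreasing on $[0,\infty)$ and negative at $0$. In part (a) it is positive at $1$, so $\theta_*\in(0,1)$. It is positive beyond $\theta_*$, so $\Lambda(\theta)/\theta$ increases strictly on $[\theta_*,1]$. Theorem 3.1 now gives both parts. ∎

*Proof of Proposition 1.* For (a), regard each of the $\tilde N$ point masses as a separate edge of weight $e^\psi/\tilde N$. By validity, the mean edge counts are $\tilde NB_t^{\rm FFBS}$. The verification of Assumption 3 for Example 1 therefore applies. We conclude by the remark after Proposition 2 and the upper bound in B.4.

For (b), let $\rho_1$ be the Perron eigenfunction of (2) at $\theta=1$. By the same concentration argument, for $t>N$ and with probability at least $1-C/N$, all $n$ satisfy
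$$\sum_jB_t^{\rm FFBS}(n,j)\,e^{\psi(X_{t-1}^j,X_t^n)}\rho_1(X_{t-1}^j)=e^{\Lambda(1)+\mathcal O(N^{-1/4})}\rho_1(X_t^n).$$
Otherwise the identity holds with $\mathcal O(1)$ in the exponent. Iterating over $t$ and taking expected logarithms proves the claim. ∎

### B.6. Proof of Corollary 1 (front models)

For (i) and (ii), use a single type. Merge repeated parents into one matrix entry, taking the maximum in (i) and the sum in (ii). Repetitions have probability $\mathcal O(1/N)$, so Assumptions 2 and 3 hold. The limits exist by Kingman's theorem.

In (ii) the relevant function is $\theta\mapsto\Lambda(\beta\theta)$. Its critical exponent is $\theta_*/\beta<1$, and its value of (1) is $\beta\Gamma_N(\Lambda)$. Theorem 3.1 gives both claims.

For (iii), order configurations by comparing their ranked positions. Give particles of equal rank the same displacements. Branching and selection then preserve the order, and so does deleting particles from the smaller configuration. As in Bérard and Gouéré (2010), this coupling also gives the existence of the velocity by subadditivity.

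The upper bound follows from the remark after Proposition 2, because selection only removes edges.

For the lower bound, let $S_k^*$ be the rescaled displacement of the highest position after $k$ steps. By the coupling, it suffices to prove Lemma B.3 for a system started from the highest particle alone, with extra deletions allowed. Step 1 is then immediate.

In Step 2, retain the $N$ highest children of retained particles. A child $u$ is dropped only if $N$ children $v$ satisfy $w_v\ge w_u$. In that case
$$e^{w_u}(1+w_u)\le\frac CN\sum_ve^{2w_u/3}\,e^{2w_v/3}.$$
Summing over $u$ and over generations gives the bound (15) again. The other steps are unchanged. The restart argument of Proposition 3 applies by the strong Markov property, which completes the proof. ∎
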